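# Consistency of data-driven Lyapunov design for switched linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-driven stabilization method of Wang, Berger and Jungers minimizes a contraction rate over a state feedback and a Lyapunov function, imposing the decrease condition on $N$ random noise-free transitions of a switched linear system. This paper asks whether the optimal value tends to the model-based one as $N\to\infty$. We consider $n\ge2$ states, $m$ independent inputs and $M\ge2$ modes. For quadratic Lyapunov functions, we prove that the limit is the smallest model-based value among all quotients of the system with $m$ inputs. For two modes and $m\ge2$, this is half the smallest eigenvalue modulus of $A_1-A_2$, while no feedback achieves less than half the largest. For sum of squares (SOS) Lyapunov functions, convergence to the model-based value holds at every degree for almost every system if and only if $M>mn$. If $M\le mn$, the sampled value is almost surely zero, for every $N$ and every degree $2d\ge2M$, on a nonempty open set of systems. We also give a modified sampled problem whose value has the correct limit for every system.

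*Index Terms:* Switched linear systems, data-driven control, scenario optimization, consistency.

## I. Introduction

The worst-case growth rate of a switched linear system is its joint spectral radius (JSR) [1]. When the modes are known, this rate can be bounded with quadratic or SOS Lyapunov functions [1], [2]. When they are unknown, one can impose the Lyapunov inequality on sampled transitions and then inflate the resulting rate to cover the unobserved states [3]–[5].

Wang, Berger and Jungers [6] extended this approach to feedback design. Their sampled problem optimizes the gain together with the Lyapunov function, and they certify any feasible solution through the condition number of its Lyapunov matrix. In their experiments, the bounds obtained with a local alternating algorithm approach the model-based, or white-box, optimum.

In this paper, we ask whether the sampled problem itself is *consistent*: does its optimal value converge to the white-box value? One might expect so, since the samples become dense. However, the Lyapunov function can degenerate on a set that no sample hits, and the feedback can make that set invariant. For $n\ge2$ states, $m$ independent inputs, $M\ge2$ modes and noise-free uniform samples, we obtain the following results.

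1. In the quadratic case, we determine the limit for every system (Theorem 1). Almost every system with $M\ge3$ is consistent. Almost every system with $M=2$, $m\ge2$ and $n\ge3$ is not. On an open set of stable systems, the asymptotically optimal sampled gains converge to a destabilizing gain (Section VI-A).
2. In the SOS case, almost every system is consistent at all degrees if and only if $M>mn$, that is, if and only if there are more modes than entries in the gain (Theorem 2). If $M\le m+n-1$, the sampled value at degrees $2d\ge2M$ is zero for almost every system, whatever the sample size. This also happens in the SOS example of [6].
3. We give an SOS stability certificate whose error is of second order in the covering angle of the samples (Proposition 3), whereas the SOS bounds in [4], [6] are of first order. The same estimate yields a sampled problem that is consistent for every system (Theorem 3).

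The closest earlier work is [7], where the kernel of a degenerate quadratic Lyapunov function is used to detect invariant subspaces of an autonomous system. Such subspaces are exceptional without feedback, and [4], [5] exclude degeneracy by prescribing a bound on the condition number. Our contribution is to determine when feedback creates degeneracy and what value results. To our knowledge, this has not been studied.

Several ingredients have classical sources. Our quotients are related to robust controlled invariant subspaces [8], almost invariant subspaces [9] and abstractions [10]. The generic creation of invariant subspaces by mode-dependent feedback is studied in [11]. The counts $m+n-1$ and $mn$, and the compactification of gains by their graphs, come from pole placement [12], [13].

The inconsistency results concern the global optimum. They do not contradict the guarantees of [6], which become uninformative at the degenerate solutions, and they make no claim about the output of local algorithms.

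Section II states the problem. Sections III and IV treat quadratic and SOS functions, Section V gives the consistent formulation, and Section VI contains examples.

**Notation.** $\mathbb S$ is the unit sphere of $\mathbb R^n$, $\|\cdot\|$ is the Euclidean or spectral norm, $e_i$ is a standard basis vector, and $B^\dagger$ is the pseudoinverse of $B$. For $P\succ0$, $\kappa(P)$ is its condition number. We write $\rho$ for both the spectral radius and the JSR. A *form* is a homogeneous polynomial. The vector $x^{[d]}$ lists the monomials of degree $d$, scaled so that $\|x^{[d]}\|=\|x\|^d$. "Almost surely" (a.s.) refers to the samples, and "almost every" refers to Lebesgue measure on systems.

## II. Preliminaries and problem statement

The system $(\mathcal A,B)$, with $\mathcal A=(A_1,\dots,A_M)$, is
$$x(t+1)=A_{\sigma(t)}x(t)+Bu(t),\qquad \sigma(t)\in\mathcal M:=\{1,\dots,M\}.$$
A gain $K\in\mathbb R^{m\times n}$ gives the closed-loop modes $\mathcal A_K=\{A_\sigma+BK:\sigma\in\mathcal M\}$. The following assumption holds throughout.

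**Assumption 1.** We have $n\ge2$ and $M\ge2$, and $B\in\mathbb R^{n\times m}$ is known and has rank $m\ge1$. The set $\omega_N$ consists of the first $N$ terms of an i.i.d. uniform sequence $(x_i,\sigma_i)$ in $\mathbb S\times\mathcal M$. The pairs $(x_i,A_{\sigma_i}x_i)$ are observed exactly.

Fix an *order* $d\ge1$. The candidate Lyapunov functions are $p(x)=(x^{[d]})^\top Px^{[d]}$ with $P\succ0$, so $d=1$ is the quadratic case. For $\omega\subseteq\mathbb S\times\mathcal M$, the sampled problem of [6] is
$$\gamma_d(\omega):=\inf_{\gamma\ge0,\,P\succ0,\,K}\ \gamma\quad\text{s.t.}\quad p\big((A_\sigma+BK)x\big)\le\gamma^{2d}p(x)\quad\forall(x,\sigma)\in\omega.\tag{1}$$
The *white-box problem* is (1) with $\omega=\mathbb S\times\mathcal M$, and its value is $\gamma_d^*=\gamma_d^*(\mathcal A,B)$. Its feasible points satisfy $\rho(\mathcal A_K)\le\gamma$ [1], [2]. Hence
$$\gamma_d^*\ \ge\ \inf_K\rho(\mathcal A_K)\ \ge\ \tfrac12\rho(A_1-A_2),\tag{2}$$
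where the second inequality holds because $((A_1-A_2)/2)^k$ is an average of signed closed-loop products of length $k$.

The sequence $\gamma_d(\omega_N)$ is nondecreasing and bounded by $\gamma_d^*$.

**Definition 1.** The system is *consistent at order $d$* if $\gamma_d(\omega_N)\to\gamma_d^*$ a.s.

We call $\omega$ a *$\theta$-covering* if, for each $(v,\sigma)\in\mathbb S\times\mathcal M$, some $(x,\sigma)\in\omega$ satisfies $|x^\top v|\ge\cos\theta$. Let $\delta(\theta)$ be the normalized area of $\{x\in\mathbb S:|x^\top v|\ge\cos\theta\}$. By [6, Lemma 2], $\omega_N$ fails to be a $\theta$-covering with probability at most
$$M\big(1-\delta(\theta/2)/M\big)^N\big/\,\delta(\theta/4).\tag{3}$$
Since $\delta(\theta)$ is of order $\theta^{n-1}$, the Borel–Cantelli lemma gives a constant $c_0=c_0(n,M)$ such that, a.s., $\omega_N$ is a $\theta_N$-covering for all large $N$, where
$$\theta_N:=c_0(\log N/N)^{1/(n-1)}.\tag{4}$$

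The next lemma is a standard norming-set estimate; see [14].

**Lemma 1.** Let $\omega$ be a $\theta$-covering. Let $f$ be a form of degree $2d$ with $a=\min_{\mathbb S}f$ and $f\le b$ on $\mathbb S$. For each $\sigma$, there is $(x,\sigma)\in\omega$ with $f(x)\le a+d^2\theta^2(b-a)$.

*Proof.* Take a minimizer $v$ and a sample $x$ such that $x$ or $-x$ is within angle $\theta$ of $v$. On a great circle through these points, $f$ is a trigonometric polynomial $g$ of degree at most $2d$, with $g(0)=a$ and $g'(0)=0$. Bernstein's inequality, applied twice to $g-(a+b)/2$, gives $|g''|\le2d^2(b-a)$. The claim follows from Taylor's formula and the evenness of $f$. ∎

A matrix is *generic over a field* $\mathbb F\subset\mathbb C$ if its entries are algebraically independent over $\mathbb F$. It then satisfies no nontrivial polynomial equation whose coefficients are algebraic over $\mathbb F$. The system is *generic* if all entries of $A_1,\dots,A_M,B$ are algebraically independent over $\mathbb Q$. Almost every system is generic, because there are countably many rational polynomials.

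**Lemma 2.** (a) The eigenvalues of a square matrix that is generic over $\mathbb Q$ are algebraically independent over $\mathbb Q$.

(b) For a generic system with $M\ge3$, the only subspaces of $\mathbb C^n$ invariant under both $A_2-A_1$ and $A_3-A_1$ are $\{0\}$ and $\mathbb C^n$.

*Proof.* (a) Every monic polynomial is a characteristic polynomial. A relation among the coefficients of the characteristic polynomial would therefore give a nontrivial relation among the entries. Thus these $n$ coefficients are independent, and so are the $n$ roots.

(b) By (a), $A_2-A_1$ has distinct eigenvalues. Each invariant subspace is spanned by eigenvectors, so it has a basis with entries algebraic over $\mathbb Q(A_1,A_2)$. If it is nonzero and proper, invariance under $A_3-A_1$ imposes a nontrivial affine equation on $A_3$, which is impossible. ∎

## III. Quadratic Lyapunov framework

### A. The limit of the sampled problem

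**Definition 2.** A system $(\hat{\mathcal A},\hat B)$ with $\hat A_\sigma\in\mathbb R^{r\times r}$, $\hat B\in\mathbb R^{r\times m}$ and $1\le r\le n$ is a *quotient* of $(\mathcal A,B)$ if there are $C\in\mathbb R^{r\times n}$ of rank $r$, $F\in\mathbb R^{m\times n}$ and $H\in\mathbb R^{m\times m}$ such that
$$CA_\sigma=\hat A_\sigma C+\hat BF\quad\forall\sigma\in\mathcal M,\qquad CB=\hat BH.\tag{5}$$

Thus $z=Cx$ follows the quotient dynamics with input $Fx+Hu$. We allow $H$ to be singular, so the quotient may have inputs that the original system cannot actuate. No rank condition is placed on $\hat B$. The definition of $\gamma_1^*$ and the bound (2) apply to quotients unchanged.

**Theorem 1.** For every system, a.s.,
$$\lim_{N\to\infty}\gamma_1(\omega_N)=\underline\gamma:=\min\big\{\gamma_1^*(\hat{\mathcal A},\hat B):(\hat{\mathcal A},\hat B)\text{ is a quotient of }(\mathcal A,B)\big\}.$$

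*Proof.* We first define $\underline\gamma$ as an infimum. Attainment will follow from Step 2.

*Step 1: upper bound.* Fix a quotient and $\gamma>\gamma_1^*(\hat{\mathcal A},\hat B)$. After a change of coordinates in the quotient, there is $\hat K$ with $\|\hat A_\sigma+\hat B\hat K\|\le\gamma$ for all $\sigma$. For small $t>0$, set
$$G=\hat KC-F,\qquad C_t=C+t\hat BB^\dagger,\qquad K_t=(H+tI)^{-1}G.$$
Since $C_tB=\hat B(H+tI)$, we have
$$C_t(A_\sigma+BK_t)=C_tA_\sigma+\hat BG\ \longrightarrow\ (\hat A_\sigma+\hat B\hat K)C\qquad(t\to0).$$
Almost surely, no sample lies in $\ker C$. Fix $N$ and use $K_t$ and $P=C_t^\top C_t+sI$ in (1). Letting $s\downarrow0$ and then $t\downarrow0$ gives
$$\gamma_1(\omega_N)\le\max_{(x,\sigma)\in\omega_N}\frac{\|(\hat A_\sigma+\hat B\hat K)Cx\|}{\|Cx\|}\le\gamma.$$
Taking a countable sequence of such choices with $\gamma\to\underline\gamma$, we obtain $\gamma_1(\omega_N)\le\underline\gamma$ for all $N$, a.s.

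*Step 2: lower bound.* Almost surely, the samples of each mode are dense in $\mathbb S$. Take feasible points $(\gamma_N,P_N,K_N)$ with $\gamma_N\to\gamma:=\lim\gamma_1(\omega_N)$, normalized by $\|P_N\|=1$. Put $L_N=P_N^{1/2}$. Factor $L_NB=U_NH_N$, where $U_N\in\mathbb R^{n\times m}$ has orthonormal columns, and put $G_N=H_NK_N$. The constraints become
$$\|(L_NA_\sigma+U_NG_N)x\|\le\gamma_N\|L_Nx\|\qquad\forall(x,\sigma)\in\omega_N.$$
They imply $\|G_Nx\|\le\gamma_N+\|A_\sigma\|$. A fixed finite set of samples spans $\mathbb R^n$, so $G_N$ is bounded. Along a subsequence, $(L_N,U_N,H_N,G_N)\to(L,U,H,G)$, with $\|L\|=1$ and $LB=UH$. By density,
$$\|(LA_\sigma+UG)x\|\le\gamma\|Lx\|\qquad\forall x\in\mathbb R^n,\ \sigma\in\mathcal M.\tag{6}$$
Hence $LA_\sigma+UG=T_\sigma L$ for some $T_\sigma$ with $\|T_\sigma\|\le\gamma$. Let the rows of $\Pi$ be an orthonormal basis of the range of $L$. Then (5) holds with
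$$C=\Pi L,\qquad\hat A_\sigma=\Pi T_\sigma\Pi^\top,\qquad\hat B=\Pi U,\qquad F=-G.$$
Since $\|\hat A_\sigma\|\le\gamma$, this quotient satisfies $\underline\gamma\le\gamma_1^*(\hat{\mathcal A},\hat B)\le\gamma\le\underline\gamma$. ∎

**Remark 1.** Quotients with singular $H$ arise from unbounded gains. Take $A_{1,2}=\left(\begin{smallmatrix}1&1\\0&\pm2\end{smallmatrix}\right)$ and $B=e_2$, so that $\gamma_1^*\ge2$ by (2). With $C_t=(1,\ t)$ and $K_t=-(1,\ 1)/t$, we get $C_t(A_\sigma+BK_t)=(0,\ \pm2t)$. The sampled value is therefore zero, although no gain makes $\ker C_0$ invariant.

### B. Consistent and inconsistent systems

By (5), every quotient satisfies
$$C(A_\sigma-A_\tau)=(\hat A_\sigma-\hat A_\tau)C.\tag{7}$$
There is a converse for small quotients. Let $\bar A$ be the mean of the modes, and suppose that
$$1\le r=\operatorname{rank}C\le m,\qquad C(A_\sigma-\bar A)=\hat A_\sigma C\quad\forall\sigma,\tag{8}$$
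where $C\in\mathbb R^{r\times n}$. Then (5) holds with $\hat B=[I_r\ \ 0]$, $F=\hat B^\top C\bar A$ and $H=\hat B^\top CB$.

**Corollary 1.** (a) If the differences $A_\sigma-A_\tau$ have no common nonzero proper invariant subspace in $\mathbb R^n$, the system is consistent at order 1. This covers every generic system with $M\ge3$.

(b) If $c^\top A_\sigma$ is independent of $\sigma$ for some $c\ne0$, then a.s. $\gamma_1(\omega_N)=0$ for all $N$.

*Proof.* (a) By (7), $\ker C$ is invariant under the differences, so $C$ is invertible. Then $H$ is invertible because $CB$ has rank $m$. The identity
$$C(A_\sigma+BK)C^{-1}=\hat A_\sigma+\hat B(F+HK)C^{-1}$$
shows that every quotient has value $\gamma_1^*$. The last claim follows from Lemma 2(b).

(b) Use (8) with $C=c^\top$ and $\hat A_\sigma=0$. ∎

Part (b) applies as soon as one state equation is unaffected by the switching.

**Corollary 2.** Let $M=2$, let $\Delta=(A_1-A_2)/2$, and let $\lambda$ be an eigenvalue of $\Delta$ of smallest modulus.

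(a) If $m\ge2$ or $\lambda$ is real, then $\underline\gamma=|\lambda|$, whereas $\gamma_1^*\ge\rho(\Delta)$. In particular, every generic system with $m\ge2$ and $n\ge3$ is inconsistent at order 1.

(b) If $m=1$ and the system is generic, then $\underline\gamma$ is the smallest modulus of a real eigenvalue of $\Delta$. If there is no real eigenvalue, then $\underline\gamma=\gamma_1^*$.

*Proof.* (a) For any quotient, $\hat\Delta=(\hat A_1-\hat A_2)/2$ satisfies $C\Delta=\hat\Delta C$. Its characteristic polynomial thus divides that of $\Delta$, and (2) gives $\underline\gamma\ge|\lambda|$.

If $\lambda$ is real, let $C$ be a left eigenvector. Otherwise, let the two rows of $C$ be the real and imaginary parts of one. Then (8) holds with $\hat A_{1,2}=\pm\hat\Delta$, where $\hat\Delta$ is $|\lambda|$ times an orthogonal matrix. This quotient has value $|\lambda|$.

For a generic system, Lemma 2(a) shows that $\lambda_i\bar\lambda_i=\lambda_j\bar\lambda_j$ only when $\lambda_j\in\{\lambda_i,\bar\lambda_i\}$. Hence $|\lambda|<\rho(\Delta)$ if $n\ge3$.

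(b) Suppose a quotient has $2\le r<n$. The complexification $V$ of $\ker C$ is spanned by eigenvectors of $\Delta$ with entries algebraic over $\mathbb Q(\Delta)$. For such an eigenvector $v$, (5) makes $C\bar Av$ and $CB$ multiples of the column $\hat B$. So $\bar Av$ and $B$ are dependent modulo $V$. Since $V$ has codimension at least two, this is a nontrivial equation on $(\bar A,B)$, contradicting genericity.

By the argument in (a), the quotients with $r=1$ have minimum value equal to the smallest modulus of a real eigenvalue, and they exist only if there is one. Those with $r=n$ have value $\gamma_1^*\ge\rho(\Delta)$. ∎

We can also identify the limiting controller.

**Proposition 1.** Let $M=2$ and $m=1$. Suppose that $\Delta$ has a simple real eigenvalue $\lambda$ of strictly smallest modulus, with unit left eigenvector $c$, and that $c^\top B\ne0$. Almost surely, every sequence of feasible points of (1) with $d=1$ and $\gamma_N-\gamma_1(\omega_N)\to0$ satisfies
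$$K_N\to-\frac{c^\top\bar A}{c^\top B},\qquad\frac{P_N}{\|P_N\|}\to cc^\top.$$

*Proof.* Apply Step 2 of Theorem 1 to any subsequence, with $\gamma=|\lambda|$. The resulting quotient has $\|\hat\Delta\|\le|\lambda|$. This forces $r=1$ and $\ker L=c^\perp$, so $L=cc^\top$. Then $|H|=|c^\top B|\ne0$, and $K_N\to K=G/H$ along the extracted subsequence. Now (6) reads
$$|c^\top(\bar A+BK)x\pm\lambda c^\top x|\le|\lambda c^\top x|$$
for all $x$ and both signs. Hence $c^\top(\bar A+BK)=0$. The limits do not depend on the subsequence. ∎

## IV. SOS Lyapunov framework

A nonnegative quadratic form vanishes on a subspace, while an SOS form can vanish on any real algebraic cone. This gives the feedback more ways to create degeneracy.

### A. Collapse of the sampled problem

**Proposition 2.** Suppose that some real $K$ makes every $A_\sigma+BK$ singular. Then a.s. $\gamma_d(\omega_N)=0$ for all $N$ and all $d\ge M$. Such a gain exists

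(a) on a nonempty open set of systems if $M\le mn$;

(b) for every generic system if $M\le m+n-1$.

*Proof.* Choose $h_\sigma\ne0$ with $h_\sigma^\top(A_\sigma+BK)=0$, and put
$$p_s(x)=\|x\|^{2(d-M)}\prod_{\sigma\in\mathcal M}(h_\sigma^\top x)^2+s\|x\|^{2d}.$$
The form $p_0$ is SOS, so $p_s$ has a positive definite Gram matrix for $s>0$. Moreover, $p_0$ vanishes on the range of each closed-loop mode and is a.s. positive at all samples. At every sample, therefore,
$$\frac{p_s((A_\sigma+BK)x)}{p_s(x)}\le\frac{s\|A_\sigma+BK\|^{2d}}{p_0(x)}\longrightarrow0\qquad(s\downarrow0).$$
This proves the first claim. Below, $c_i^\top$ is the $i$th row of $B^\dagger$, so $c_i^\top B=e_i^\top$.

(a) Assign distinct pairs $(i,j)\in\{1,\dots,m\}\times\{1,\dots,n\}$ to the modes. For the mode with pair $(i,j)$, choose $A_\sigma$ of rank $n-1$ with $c_i^\top A_\sigma=0$ and $A_\sigma e_j=0$. Its adjugate is a nonzero multiple of $e_jc_i^\top$. The differential of $\det(A_\sigma+BK)$ at $K=0$ is therefore a nonzero multiple of the coordinate $K_{ij}$. These $M$ differentials are independent, so the implicit function theorem gives a suitable gain for all nearby systems.

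(b) Let $K'$ have row $\sigma$ equal to $-c_\sigma^\top A_\sigma$ for $\sigma\le\min(M,m-1)$, and zero rows otherwise. For any $K=K'+e_mk^\top$, these modes satisfy $c_\sigma^\top(A_\sigma+BK)=0$.

At most $n$ modes remain. Their matrices $A_\sigma'=A_\sigma+BK'$ are jointly generic over $\mathbb Q(B,K')$. Hence they are invertible, and the vectors $v_\sigma=(A_\sigma')^{-1}Be_m$ are linearly independent. Choose $k$ with $k^\top v_\sigma=-1$ for all these modes. Then $\det(A_\sigma+BK)=(1+k^\top v_\sigma)\det A_\sigma'=0$. ∎

### B. A second-order stability guarantee

For a positive definite form $p$, let $\chi(p)=\max_{\mathbb S}p/\min_{\mathbb S}p$. Note that $\chi(p)\le\kappa(P)$.

**Proposition 3.** Let $\omega$ be a $\theta$-covering, and let $(\gamma,p,K)$ be feasible for (1) with $d^2\theta^2\chi(p)<1$. Then
$$\max\{\rho(\mathcal A_K),\gamma_d^*\}\le\gamma\,\big(1-d^2\theta^2\chi(p)\big)^{-1/(2d)}.$$

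*Proof.* Let $\Gamma$ be the smallest number for which $(\Gamma,p,K)$ is white-box feasible. For some $\sigma$, the form $f=\Gamma^{2d}p-p\circ(A_\sigma+BK)$ has minimum zero on $\mathbb S$. It is bounded above there by $\Gamma^{2d}\max_{\mathbb S}p$. Lemma 1 gives a sample $(x,\sigma)$ with
$$(\Gamma^{2d}-\gamma^{2d})p(x)\le f(x)\le d^2\theta^2\,\Gamma^{2d}\max_{\mathbb S}p.$$
Dividing by $p(x)$ gives $\Gamma^{2d}(1-d^2\theta^2\chi(p))\le\gamma^{2d}$. ∎

To prove consistency, it remains to bound $\chi(p)$ independently of the samples.

### C. Excluding degenerate solutions

The first lemma extracts limits even when the gains are unbounded.

**Lemma 3.** Let $(\gamma_j,p_j,K_j)$ be feasible for (1) on a $\theta_j$-covering, where $\theta_j\to0$, $\gamma_j\to\gamma<\infty$ and $\max_{\mathbb S}p_j=1$. Along a subsequence:

(a) $p_j\to p\ne0$ and $q_{j,\sigma}:=p_j\circ(A_\sigma+BK_j)\to q_\sigma$, with $0\le q_\sigma\le\gamma^{2d}p$;

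(b) $K_j=Y_jX_j^{-1}$ with $(X_j,Y_j)\to(X,Y)$, where $n$ of the rows of $\binom XY$ form the identity matrix.

*Proof.* (a) Lemma 1, applied to $-q_{j,\sigma}$ with $b=0$, gives
$$(1-d^2\theta_j^2)\max_{\mathbb S}q_{j,\sigma}\le\gamma_j^{2d}.$$
All the forms are thus bounded in a finite-dimensional space, and a subsequence converges uniformly on $\mathbb S$. The inequalities pass to the limit because $\theta_j\to0$.

(b) Let $S_j$ be an $n\times n$ submatrix of $\binom I{K_j}$ with largest absolute determinant. Along a subsequence, it occupies the same rows. Set $\binom{X_j}{Y_j}=\binom I{K_j}S_j^{-1}$. By Cramer's rule, all entries have modulus at most one, so a further subsequence converges. ∎

The second lemma says that $t$ free parameters can impose at most $t$ algebraic conditions on the modes.

**Lemma 4.** Let the system be generic, and let $\mathbb F\subset\mathbb C$ have transcendence degree at most $t$ over $\mathbb Q(B)$. For any ordering of the modes, let $n^2-\nu_\sigma$ be the transcendence degree of $\mathbb F(A_1,\dots,A_\sigma)$ over $\mathbb F(A_1,\dots,A_{\sigma-1})$. Then $\sum_\sigma\nu_\sigma\le t$. In particular, at least $M-t$ modes have $\nu_\sigma=0$.

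*Proof.* The field $\mathbb F(A_1,\dots,A_M)$ has transcendence degree at least $Mn^2$ over $\mathbb Q(B)$. By additivity, this degree is at most $t+\sum_\sigma(n^2-\nu_\sigma)$. Each $\nu_\sigma$ is a nonnegative integer. ∎

**Proposition 4.** Let the system be generic with $M>mn$. For every $d\ge1$ and $\bar\gamma>0$, there are $\theta_0>0$ and $\beta<\infty$ with the following property. Every feasible point of (1) on a $\theta_0$-covering with $\gamma\le\bar\gamma$ satisfies $\|K\|+\chi(p)\le\beta$.

*Proof.* Otherwise, there is a sequence as in Lemma 3 with $\|K_j\|+\chi(p_j)\to\infty$. We show that $X$ is invertible and $p$ is positive definite, which is a contradiction. Note that $M\ge3$.

*Step 1: $X$ is invertible.* Suppose not. Let $T\in\mathbb R^{m\times n}$ consist of the rows of $\binom XY$ outside the identity block. Up to sign, $\det X$ is a minor of $T$, and it vanishes. Thus $\mathbb F=\mathbb Q(B,T)$ has transcendence degree at most $mn-1\le M-2$ over $\mathbb Q(B)$. By Lemma 4, there are modes $\tau$ and $\sigma$ such that $A_\tau$ is generic over $\mathbb F$ and $A_\sigma$ is generic over $\mathbb F(A_\tau)$.

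The polynomial $A\mapsto\det(AX+BY)$ is not zero. Indeed, $BY$ is injective on $\ker X$, and the choice of $A$ prescribes $AX+BY$ arbitrarily on a complement of $\ker X$. Hence $A_\tau X+BY$ is invertible. For large $j$, the matrix $R_j=(A_\tau+BK_j)^{-1}$ therefore exists, and
$$R_j=X_j(A_\tau X_j+BY_j)^{-1}\ \longrightarrow\ R:=X(A_\tau X+BY)^{-1}.$$
The matrix $R$ is singular and has entries in $\mathbb F(A_\tau)$. Choose a nonzero $w\in\ker R$ with entries in this field. Since $D=A_\sigma-A_\tau$ is generic over it,
$$I+RD\text{ is invertible},\qquad w,Dw,\dots,D^{n-1}w\text{ span }\mathbb R^n.\tag{9}$$
Passing to the limit in $p_j=q_{j,\tau}\circ R_j$ and $q_{j,\sigma}=q_{j,\tau}\circ(I+R_jD)$ gives
$$p=q_\tau\circ R,\qquad q_\sigma=q_\tau\circ(I+RD).\tag{10}$$

For a form $f$, define the subspace
$$\mathcal L(f)=\{v:f(x+tv)=f(x)\ \ \forall x\in\mathbb R^n,\ t\in\mathbb R\}.$$
A polynomial that is bounded on a line is constant on it. Lemma 3(a) therefore gives $\mathcal L(p)\subseteq\mathcal L(q_\tau)\cap\mathcal L(q_\sigma)$.

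Let $V=\{v:Rv\in\mathcal L(q_\tau)\}$. Then $w\in V$, and $V\subseteq\mathcal L(p)$ by (10). Any $v\in V$ thus belongs to both $\mathcal L(q_\tau)$ and $\mathcal L(q_\sigma)$. By (10) and the invertibility of $I+RD$, the second membership means $(I+RD)v\in\mathcal L(q_\tau)$. Subtracting $v$ gives $RDv\in\mathcal L(q_\tau)$, that is, $Dv\in V$.

So $V$ is $D$-invariant and contains $w$. By (9), $V=\mathbb R^n$. Then $p$ is constant, hence zero, contrary to Lemma 3.

*Step 2: the structure of the zero set of $p$.* We now have $K_j\to K=YX^{-1}$. With $\Phi_\sigma=A_\sigma+BK$, Lemma 3(a) becomes $0\le p\circ\Phi_\sigma\le\gamma^{2d}p$. Each $\Phi_\sigma$ therefore maps the real zero set of $p$ into itself.

Let $\mathcal I$ be the ideal of complex polynomials vanishing on that set, and let $Z\subseteq\mathbb C^n$ be the zero set of $\mathcal I$. The ideal is invariant under $f\mapsto f\circ\Phi_\sigma$, so $\Phi_\sigma Z\subseteq Z$. Also $Z\ne\mathbb C^n$, since $p\in\mathcal I$.

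From here on, let $\mathbb F=\mathbb Q(B,K)$. Its transcendence degree over $\mathbb Q(B)$ is at most $mn<M$. By Lemma 4, some mode is generic over $\mathbb F$, and we relabel it as mode 1. By Lemma 2(a), the eigenvalues $\lambda_1,\dots,\lambda_n$ of $\Phi_1$ are algebraically independent. Take coordinates in a basis of eigenvectors whose entries are algebraic over $\mathbb F(A_1)$.

In these coordinates, composition with $\Phi_1$ multiplies the monomial $z^\alpha$ by $\lambda^\alpha$, and these multipliers are all distinct. The invariant space $\mathcal I$ is thus spanned by monomials. Consequently,
$$Z=W_1\cup\dots\cup W_k,$$
where the $W_i$ are proper coordinate subspaces, none contained in another. A subspace contained in a finite union of subspaces lies in one of them. Hence each $\Phi_\sigma W_i$ lies in some $W_l$.

*Step 3: $Z=\{0\}$.* Suppose that $k\ge2$. Choose basis vectors $w_1\in W_1\setminus W_2$ and $w_2\in W_2\setminus W_1$. For every $\sigma\ge2$, Step 2 provides coordinate functionals $\ell_1,\ell_2$ with
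$$\ell_1\big((A_\sigma+BK)w_1\big)=0,\qquad\ell_2\big((A_\sigma+BK)w_2\big)=0.$$
These are affine equations on $A_\sigma$ with coefficients algebraic over $\mathbb F(A_1)$. Their linear parts are independent because $w_1,w_2$ are independent. Thus $\nu_\sigma\ge2$ for all $\sigma\ge2$, and Lemma 4 gives
$$2(M-1)\le mn\le M-1,$$
which is impossible.

Hence $Z=W_1$ is a proper subspace invariant under all $\Phi_\sigma$, and so under their differences. By Lemma 2(b), $Z=\{0\}$. Therefore $p$ is positive definite. ∎

### D. The consistency threshold

**Theorem 2.** Almost every system is consistent at all orders if and only if $M>mn$. More precisely:

(a) If $M>mn$, then for every generic system and every $d\ge1$, a.s.,
$$0\le\gamma_d^*-\gamma_d(\omega_N)=O\big((\log N/N)^{2/(n-1)}\big),$$
with a constant depending on the system and on $d$.

(b) If $M\le mn$, there is a nonempty open set of systems for which, a.s.,
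$$\gamma_d(\omega_N)=0<\gamma_d^*\qquad\text{for all }N\text{ and all }d\ge M.$$
If $M\le m+n-1$, this holds for every generic system.

(c) For $m=1$, the condition $d\ge M$ in (b) is sharp: if the system is generic and $d<M$, then $\lim_N\gamma_d(\omega_N)>0$ a.s.

*Proof.* (a) Apply Proposition 4 with $\bar\gamma=\gamma_d^*+1$, and apply Proposition 3 to nearly optimal points. Almost surely, for all large $N$,
$$\gamma_d(\omega_N)\ge\gamma_d^*\,(1-\beta d^2\theta_N^2)^{1/(2d)}.$$
The rate follows from (4).

(b) Use Proposition 2 and (2), removing from the open set the systems with $\det(A_1-A_2)=0$.

(c) Suppose that the limit is zero on a sample sequence with the covering property (4). Apply Lemma 3 with $\gamma=0$. Since $p_j\circ(A_\sigma X_j+BY_j)=q_{j,\sigma}\circ X_j\to0$, the nonzero form $p$ vanishes on the range of
$$A_\sigma X+BY=[A_\sigma\ \ B]\tbinom XY.$$
The first factor has a one-dimensional kernel and the second is injective. This range therefore has dimension at least $n-1$, and it is a hyperplane $h_\sigma^\perp$.

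The nonzero rows $h_\sigma^\top[A_\sigma\ \ B]$ all annihilate the same $n$-dimensional subspace of $\mathbb R^{n+1}$, so they are proportional. If two modes gave the same hyperplane $h^\perp$, there would be $\mu$ with
$$h^\top A_\sigma A_\tau^{-1}=\mu h^\top,\qquad h^\top B=\mu h^\top B.$$
For a generic system, $A_\sigma-A_\tau$ is invertible and $(A_\sigma A_\tau^{-1},B)$ is controllable. Thus $\mu\ne1$ and $h^\top B\ne0$, a contradiction.

So $p\ge0$ vanishes on $M$ distinct hyperplanes. It is then divisible by $\prod_\sigma(h_\sigma^\top x)^2$, which forces $d\ge M$. ∎

**Remark 2.** The generic failure is caused by the feedback. If $K=0$ is imposed, Step 2 of Proposition 4 applies to every generic system with $M\ge2$. A nonzero $Z$ would impose a nontrivial linear equation on $A_2$, which is impossible. The autonomous problem is therefore generically consistent at all orders.

## V. A consistent sampled problem

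Degeneracy can be prevented without prescribing a condition number. Given $\theta>0$ with $d\theta<1$, consider
$$\hat\gamma_d(\omega,\theta):=\inf_{\gamma\ge0,\ 0\prec P\preceq I,\ K}\gamma\quad\text{s.t.}\quad p\big((A_\sigma+BK)x\big)\le\gamma^{2d}\big(p(x)-d^2\theta^2\big)\quad\forall(x,\sigma)\in\omega.\tag{11}$$
The angle $\theta$ is determined by $N$ and the desired confidence through (3). For fixed $\gamma$ and $K$, the constraints remain convex in $P$, so alternating minimization as in [6] is still available.

**Theorem 3.** Let $\omega$ be a $\theta$-covering with $d\theta<1$. Every feasible point of (11) is white-box feasible, and hence satisfies $\rho(\mathcal A_K)\le\gamma$. Moreover, for every system and every $d\ge1$, we have $\hat\gamma_d(\omega_N,\theta_N)\to\gamma_d^*$ a.s.

*Proof.* Put $\eta=d^2\theta^2$ and fix $\sigma$. The form $f=\gamma^{2d}p-p\circ(A_\sigma+BK)$ is at most $b=\gamma^{2d}$ on $\mathbb S$, and at least $\eta b$ at the samples of mode $\sigma$. With $a=\min_{\mathbb S}f$, Lemma 1 gives $\eta b\le a+\eta(b-a)$. Hence $a\ge0$. This proves the first claim and shows that $\hat\gamma_d(\omega,\theta)\ge\gamma_d^*$.

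Conversely, take a white-box feasible point $(\gamma,P,K)$, scaled so that $\|P\|=1$. On $\mathbb S$, we have $p-\eta\ge(1-\eta\kappa(P))p$. Whenever $\eta\kappa(P)<1$, it follows that
$$\hat\gamma_d(\omega,\theta)\le\gamma\,(1-\eta\kappa(P))^{-1/(2d)}.$$
Take $\omega=\omega_N$ and $\theta=\theta_N$, let $N\to\infty$, and then let $\gamma\downarrow\gamma_d^*$. ∎

## VI. Examples

### A. A stable system that is destabilized

Consider
$$A_{1,2}=\begin{pmatrix}\pm0.1&0.5\\0&\pm0.2\end{pmatrix},\qquad B=\begin{pmatrix}1\\10\end{pmatrix}.$$
Both modes have norm below one, so the open loop is stable. By Corollary 2, the quadratic sampled value tends to $0.1$. By Proposition 1, all asymptotically optimal gains tend to $K=(0,\ -0.5)$. The resulting modes are $\operatorname{diag}(\pm0.1,\,-5\pm0.2)$, whose JSR is $5.2$. The hypotheses of Proposition 1, the open-loop stability and the closed-loop instability all persist under small perturbations of the system.

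### B. The SOS example of Wang, Berger and Jungers

Quadratic and quartic designs are compared in [6] on
$$A_1=\begin{pmatrix}-1.6856&-0.1665\\0.7785&-1.6321\end{pmatrix},\quad A_2=\begin{pmatrix}-0.2915&-3.2824\\3.9761&-0.02274\end{pmatrix},\quad B=\begin{pmatrix}0.1975\\0.8640\end{pmatrix}.$$
The eigenvalues of $A_1-A_2$ are not real, so the quadratic problem is consistent by Corollary 1. By (2), every gain has $\rho(\mathcal A_K)>1.74$.

For $K=(k_1,k_2)$, the equations $\det(A_\sigma+BK)=0$ are linear. To three decimals, they read
$$0.178k_1+1.610k_2=2.881,\qquad2.832k_1-1.037k_2=-13.058.$$
They have a unique solution, $K\approx(-3.80,\ 2.21)$. By Proposition 2, the quartic sampled problem a.s. has value zero for every $N$. The useful quartic controller reported in [6] was therefore obtained away from the global optimum of that problem.

## VII. Conclusions

Optimizing a feedback together with a Lyapunov function on noise-free samples need not recover the white-box value, even with unlimited data. In the quadratic case, the limit is the value of the best quotient system. In the SOS case, generic consistency at all orders holds exactly when $M>mn$. Adding a margin $d^2\theta^2$ to the normalized constraints restores consistency for every system.

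Two cases remain open in general: consistency at the intermediate orders $1<d<M$ when $3\le M\le mn$, and the behavior outside the open set of Theorem 2(b) when $m+n\le M\le mn$.
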